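\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\res}{\kappa}
\newcommand{\bres}{\bar{\kappa}}
\newcommand{\bK}{\bar{K}}
\newcommand{\ptheta}{{\bar{\theta}}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\Max}{\mathcal{M}}

\begin{document}

\title{Optimal Approximation Rates for Gradient Flow trained Shallow Neural Networks in $1d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gentile and Welper proved that gradient flow on the biases of a shallow ReLU network of width $m$ approximates targets of Sobolev smoothness $s<1/2$ with error $m^{-\frac{s}{4}\frac{1-s}{2-s}}$. This exponent is below $1/24$, which raises the question how much of the gap to spline approximation is caused by training.

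We show that for H\"older targets of smoothness $s<6/5$ none of it is. Gradient flow attains the error $m^{-s/(4-2s)}$, and no choice of the biases does better on this class. The same holds in the Besov spaces $B^s_{p,\infty}$ with $p>4/(2-s)$. With balanced outer signs and one more boundary condition, the result extends to $s<3/2$ and, up to logarithms, to the saturation order $m^{-3/2}$. These rates follow from an oracle inequality for arbitrary $L_2$ targets. Its proof needs no lower bound for the tangent kernel along the actual training trajectory.
\end{abstract}

\section{Introduction}

For a class $K$ of target functions and networks $f_\theta$ of width $m$, there are two natural errors,
\begin{equation} \label{eq:two-errors}
  \sup_{g \in K} \inf_\theta \|f_\theta - g\|
  \qquad \text{and} \qquad
  \sup_{g \in K} \lim_{t \to \infty} \|f_{\theta(t)} - g\|.
\end{equation}
The first is the subject of approximation theory. In the second, $\theta(t)$ is the gradient flow of the $L_2$ loss from a random initial value. Since this loss is not convex, the second error could be much larger than the first.

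Gentile and Welper \cite{GW} bound the second error for a basic non-convex model, a ReLU network in one dimension with trained biases and frozen outer weights $\pm m^{-1/2}$. For Sobolev smoothness $0<s<1/2$, they obtain the rate $\frac{s}{4}\frac{1-s}{2-s}$. Splines have rate $s$, and they interpret the difference as a redundancy that takes the place of over-parametrization.

In this paper, we determine the order of both errors in \eqref{eq:two-errors} for this model on H\"older classes and on a range of Besov classes, and find that they agree. On these classes, the loss against splines is entirely due to the size of the outer weights. Up to logarithms, it disappears if that size is adapted to the smoothness. The main result is Theorem \ref{th:main}, with lower bounds in Theorem \ref{th:lower}. It is a consequence of Theorem \ref{th:oracle}, which makes no assumption on the target: up to explicit remainders, the trained network is as close to $g$ as any function whose curvature is a small multiple of $\sqrt{m}$.

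Section \ref{sec:main} states the results and outlines the argument, and Section \ref{sec:experiments} compares them with the experiments in \cite{GW}. We prove the oracle inequality in Section \ref{sec:proof-oracle} and derive the rates and lower bounds in Section \ref{sec:proof-main}. Two standard estimates are deferred to Section \ref{sec:auxiliary}.

\paragraph{Literature Review}

\begin{itemize}
  \item \emph{Approximation:} The first error in \eqref{eq:two-errors} is surveyed in \cite{DHP}, and sharp results for shallow networks are given in \cite{SX}. The paper \cite{W26} proves Barron type bounds for networks sampled from local minimizers of a modified mean field loss.

  \item \emph{Optimization:} Linearization by the neural tangent kernel (NTK) is developed in \cite{JGH,DZPS,COB}, and \cite{NM} quantifies the width it requires for regression. In the mean field regime, \cite{CCCF} proves local polynomial convergence rates at infinite width. The papers \cite{CRBV,GB} show that sufficiently fast decay of the loss makes the mean field dynamics stable under discretization, uniformly in time. Our Lemma \ref{lemma:stability} follows the same principle, for perturbations of the target that are merely square integrable. It combines a modulated energy, as in \cite{Serfaty}, with the comparison of flows by maximal functions from \cite{CDL}.

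  \item \emph{Approximation and Optimization:} The closest work is \cite{GW}, from which we take the model and the identification of its NTK with an inverse Laplacian. It is extended to deep networks on spheres in \cite{W24a} and to gradient descent in \cite{W24b}. Both extensions require $s<1/2$, and for the shallow model \cite{W24b} has the same rate as \cite{GW}. Other convergence results for shallow networks in one dimension, under different assumptions, are in \cite{IJR}.
\end{itemize}

\section{Problem Setup and Main Result}
\label{sec:main}

\subsection{Notations}

We write $\|\cdot\|_p$ for the $L_p$ norm on $D = [-1,1]$, or on one period for periodic functions, and $\|\cdot\| = \|\cdot\|_2$. The constants in $\lesssim$ and $\sim$ are absolute, except in statements about Besov targets, where they may depend on $s$, $p$ and an upper bound for $\|g\|_{B^s_{p,\infty}}$. The width $m$ is always assumed to exceed a constant of the same kind. We fix a confidence parameter $\Lambda$ with $\log^2 m \le \Lambda \le m^{1/4}$ and use the three length scales
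\[
  \nu := \frac{\Lambda}{m}, \qquad h := \nu \log^3 m, \qquad \ell_t := (1+t)^{-1/2}.
\]

\subsection{Shallow Neural Network}

\paragraph{The Neural Network}

With $\sigma(x) = \max\{x,0\}$, let
\[
  f_\theta(x) := \lambda \sum_{r=1}^m a_r \sigma(x - \theta_r), \qquad \mu := \frac{\lambda m}{2}.
\]
The signs $a_r$ are not trained. They are either \emph{independent} and uniform on $\{-1,1\}$, or \emph{alternating}, $a_r = (-1)^r$. Their mean is denoted by $\bar{a}$. The model of \cite{GW} has independent signs and $\lambda = m^{-1/2}$.

\paragraph{Loss Function and Gradient Flow}

For $g \in L_2(D)$, we train by
\begin{equation} \label{eq:flow}
  \frac{d}{dt} \theta = - \frac{1}{\lambda^2 m} \nabla L(\theta), \qquad L(\theta) := \|f_\theta - g\|^2.
\end{equation}
The initial biases are i.i.d.\ uniform on $D$ and independent of the signs. The prefactor only fixes the unit of time and equals one for $\lambda = m^{-1/2}$. The residual is $\res(t) := f_{\theta(t)} - g$. The right hand side of \eqref{eq:flow} is continuous, and bounded on sublevel sets of $L$, so solutions exist for all times. Our results hold for every solution.

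\paragraph{Smoothness}

Up to signs, the NTK eigenfunctions computed in \cite{GW} are
\[
  \phi_k(x) = \sin(\omega_k (x+1)), \qquad \omega_k = \frac{\pi}{4} + \frac{\pi}{2} k, \qquad k \ge 0.
\]
They form an orthonormal basis of $L_2(D)$. The expansion $v = \sum_k v_k \phi_k$ extends $v$ to an $8$-periodic function that is odd about $-1$ and even about $1$, and we measure smoothness by the usual Besov norms of this extension. Fix a smooth even cutoff $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Set $S_j v := \sum_k \chi(2^{-j} \omega_k) v_k \phi_k$, $\Delta_0 := S_0$, $\Delta_j := S_j - S_{j-1}$ and
\[
  \|v\|_{B^s_{p,q}} := \left\| \left( 2^{js} \|\Delta_j v\|_p \right)_{j \ge 0} \right\|_{\ell^q}.
\]
The operator $S_j$ is a convolution with a Schwartz kernel of width $2^{-j}$. We freely use the Bernstein inequalities $\|(\Delta_j v)'\|_p \sim 2^j \|\Delta_j v\|_p$ and $\|\Delta_j v\|_\infty \lesssim 2^{j/p} \|\Delta_j v\|_p$.

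The smoothness space of \cite{GW} is $\hs^s = B^s_{2,2} \subset B^s_{2,\infty}$. For $0<s<2$, $s \ne 1$, the space $B^s_{\infty,\infty}$ consists of the H\"older functions $g \in C^s(D)$ with $g(-1) = 0$ and, if $s>1$, $g'(1) = 0$.

\paragraph{Main Result}

For $0<s<2$ and $2 \le p \le \infty$, define the rate
\begin{equation} \label{eq:rate}
  \alpha := \min \left\{ \frac{s}{4-2s}, \; \frac{s + 1/2 - 1/p}{4 - 2s + 2/p} \right\}.
\end{equation}
The first entry is the minimum if and only if $p \ge 4/(2-s)$.

\begin{theorem} \label{th:main}
  Let $\lambda = m^{-1/2}$, $0<s<2$ and $2 \le p \le \infty$. With probability at least $1 - e^{-\Lambda}$, for all $g \in B^s_{p,\infty}$ and $t \ge 0$ we have
  \[
    \|\res(t)\| \lesssim m^{-\alpha} + (1+t)^{-s/2} + \Lambda^5 \left[ m^{-\alpha_*} + (1+t)^{-3/4} \right]
  \]
  with $\alpha_* = 3/4$. If the signs alternate and, in case $s > 1+1/p$, also $g'(-1) = 0$, the bound holds with $\alpha_* = 3/2$. In the borderline cases $p = 4/(2-s)$ and $s = 1+1/p$, the term $m^{-\alpha}$ is multiplied by a power of $\log m$.
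\end{theorem}

If $\alpha < \alpha_*$, we may take $\Lambda$ to be a small power of $m$, and outside the borderline cases the error is $\lesssim m^{-\alpha}$ for all $t \ge m^2$. The next theorem shows that the first entry of \eqref{eq:rate} and the limit $3/2$ cannot be improved by any method of choosing the weights.

\begin{theorem} \label{th:lower}
  Let $\lambda = m^{-1/2}$ and take infima over all $\theta \in \real^m$ and $a \in \{-1,1\}^m$.
  \begin{enumerate}
    \item For $0<s<2$ and every large $m$, there is a $g \in C_c^\infty(-1,1)$ with $\|g\|_{B^s_{\infty,1}} \lesssim 1$ and $\inf \|f_\theta - g\| \gtrsim m^{-s/(4-2s)}$.
    \item If $g'' = 1$ on $[0,1/2]$, then $\inf \|f_\theta - g\| \gtrsim m^{-3/2}$.
  \end{enumerate}
\end{theorem}

Thus, for the model of \cite{GW} and balls $K$ in $B^s_{p,\infty}$ with $s<6/5$ and $p>4/(2-s)$, both errors in \eqref{eq:two-errors} are of exact order $m^{-s/(4-2s)}$. With alternating signs and the extra boundary condition, this holds for $s<3/2$. For example, H\"older smoothness $s = 1/2$ gives the rate $1/6$ and Lipschitz targets with $g(-1)=0$ give $1/2$, whereas the rates in \cite{GW,W24b} stay below $1/24$.

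On all of $\hs^s$, the case $p=2$ of \eqref{eq:rate} already exceeds the rate of \cite{GW}. Typical elements of $\hs^s$ do better still and reach the best approximation rate of that class.

\begin{corollary} \label{cor:typical}
  Let $\lambda = m^{-1/2}$, $0<s<6/5$, $\sum_k g_k \phi_k \in \hs^s$ and $\Lambda = \log^2 m$. For almost every sequence of independent uniform signs $\epsilon_k$, the target $g = \sum_k \epsilon_k g_k \phi_k$ has the following property. For all large $m$, with probability at least $1 - e^{-\Lambda}$, we have $\|\res(t)\| \le C(g,s) \, m^{-s/(4-2s)}$ for $t \ge m^2$.
\end{corollary}

If the outer weights are scaled according to the smoothness, gradient flow recovers the rate of splines with $m$ uniform knots.

\begin{corollary} \label{cor:spline}
  Let the signs alternate, $0 < s \le 3/2$, $\lambda = m^{1-s}$ and $g \in B^s_{\infty,\infty}$, with $g'(-1) = 0$ if $s>1$. With probability at least $1 - e^{-\Lambda}$, we have $\|\res(t)\| \lesssim \Lambda^5 m^{-s}$ for $t \ge m^2$.
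\end{corollary}

\subsection{General Result}

All upper bounds above are consequences of the following oracle inequality. Abbreviate
\[
  \mathcal{E}(t) := \sqrt{h} \, \ell_t^{3/2} + h^2 + |\bar{a}|^{5/2}.
\]

\begin{theorem} \label{th:oracle}
  There is an absolute constant $c>0$ such that with probability at least $1 - e^{-\Lambda}$ the following holds. For all $\lambda > 0$, $g \in L_2(D)$, $t \ge 0$ and all $u$ with $\|u\|_{B^2_{\infty,1}} \le c \mu$,
  \[
    \|\res(t)\|
    \lesssim \|g - u\| + \frac{\|u\|_{B^2_{2,\infty}}}{1+t}
    + \frac{\|u\|_{B^{11/8}_{\infty,1}}^4}{\mu^3} + \frac{|u'(-1)|^{5/2}}{\mu^{3/2}}
    + \mu \, \mathcal{E}(t).
  \]
\end{theorem}

We comment on the individual terms and on what remains open.

\begin{itemize}
  \item The first two terms have the form of the classical error bound for the linear NTK flow. The non-linearity enters through the constraint on the curvature of $u$.
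  \item The third and fourth terms come from breakpoints that leave $D$ at the left end.
  \item The last term comes from the initial network. Its summand $|\bar{a}|^{5/2}$ reflects that the slope of the network at $x=1$ equals $2 \mu \bar{a}$ as long as no breakpoint passes this point. It is the reason for the limit $\alpha_* = 3/4$ with independent signs.
  \item We do not prove that this limit is sharp, nor do we prove a lower bound that matches the second entry of \eqref{eq:rate}.
\end{itemize}

\subsection{Overview of the Proof}

\paragraph{Breakpoints as Particles}

Let $\mu=1$. The breakpoints of either sign are transported by the velocity fields $\pm \int_x^1 \res$, whose derivatives are $\mp \res$. The grid therefore remains nearly uniform, however far it moves, as long as $\int \|\res\|_\infty \, dt$ is small. The linear flow removes oscillations of wavelength $\ell_t$ by time $t$, so that this integral corresponds to the $B^2_{\infty,1}$ norm of the initial residual.

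\paragraph{Smooth Residuals}

If this norm is small, we prove uniform bounds for the non-linear flow down to the wavelength $h$, which can be taken within logarithms of the grid size $1/m$. To avoid the boundary, we do so for a reflected, periodic version of the flow.

\paragraph{Rough Residuals}

For a general target, the breakpoints may form clusters and gaps. We make no attempt to exclude these. Instead, we show that an $L_2$ perturbation of a smooth initial residual grows by at most a constant factor. This requires regularity of the unperturbed flow only.

\section{Comparison with Numerical Experiments}
\label{sec:experiments}

The experiments in \cite{GW} include the step $1_{x>0} \in B^{1/2}_{2,\infty}$ and the cusp $1 - \sqrt{|x|} \in B^1_{2,\infty}$. For these, Theorem \ref{th:main} gives the rates $1/8$ and $1/3$, without logarithms. For frozen outer weights and widths $178 \le m \le 1000$, the rates reported in \cite[Table 1]{GW} range from $0.11$ to $0.14$ and from $0.32$ to $0.39$, respectively. Those experiments use Adam on finitely many samples, so the agreement is only an indication.

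\section{Proof of Theorem \ref{th:oracle}}
\label{sec:proof-oracle}

The proof has four parts.
\begin{enumerate}
  \item Section \ref{sec:reflected} defines the reflected flow.
  \item Section \ref{sec:convergence} shows that it converges for smooth initial residuals.
  \item Section \ref{sec:perturbations} compares it with the gradient flow for an arbitrary target.
  \item Section \ref{sec:combine} chooses the smooth initial residual.
\end{enumerate}

Dividing $f_\theta$, $g$ and $u$ by $\mu$ does not change the trajectory, so we assume $\mu = 1$, i.e.\ $\lambda = 2/m$. Then \eqref{eq:flow} reads
\begin{equation} \label{eq:particles}
  \dot{\theta}_r = a_r \, \Int \res(\theta_r), \qquad \Int \varphi(x) := \int_{D \cap (x,\infty)} \varphi.
\end{equation}
By Lemma \ref{lemma:concentration}, with probability at least $1 - e^{-\Lambda}$ all $\theta_r(0)$ lie in $(-1,1)$ and
\begin{equation} \label{eq:discrepancy}
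  \left| \frac{2}{m} \# \{ r : a_r = \pm 1, \ \theta_r(0) \in I \} - \frac{|I|}{2} \right| \lesssim \sqrt{\nu |I|} + \nu
\end{equation}
for both signs and all intervals $I \subset D$. On this event, the rest of the proof is deterministic. We work up to the time $T := h^{-2} - 1$. For $t \le T$ we have
\begin{equation} \label{eq:scales}
  \ell_t \ge h, \qquad \sqrt{\nu/\ell_t} \le (\log m)^{-3/2}, \qquad \int_0^t \ell_\tau^2 \, d\tau \lesssim \log m.
\end{equation}

\subsection{The Reflected Flow}
\label{sec:reflected}

We call a function or measure $\varphi$ on $\real$ \emph{antiperiodic} if $\varphi(\cdot+4) = -\varphi$. The extensions of functions on $D$ have this property. Differentiation is invertible on antiperiodic distributions, and we set $A := (-\partial_x^2)^{-1}$.

Given $\ptheta \in \real^m$, we attach to each $\ptheta_r$ the \emph{images}
\[
  \ptheta_r, \ 2 - \ptheta_r \quad \text{with sign } a_r,
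  \qquad
  -2 - \ptheta_r, \ 4 + \ptheta_r \quad \text{with sign } -a_r,
\]
together with their translates by $8 \mathbb{Z}$. Let $\rho_\pm$ be $2/m$ times the counting measure of the images of sign $\pm$. Then $\rho := \rho_+ + \rho_-$ is $4$-periodic, and $n := \rho_+ - \rho_-$ is odd about $-1$ and even about $1$. For $v \in B^2_{\infty,1} \subset C^2$, the \emph{reflected flow with initial residual $v$} is defined by $\ptheta(0) = \theta(0)$ and
\begin{equation} \label{eq:reflected}
  \dot{\ptheta}_r = a_r \bK(\ptheta_r), \qquad
  \bres := v - A(n - n(0)), \qquad
  w := \bres', \qquad
  \bK := A w.
\end{equation}
The function $\bres$ is Lipschitz, odd about $-1$ and even about $1$. Hence $\bK$ is even about $-1$ and odd about $1$, and $\bK(x) = \int_x^1 \bres$. It is jointly Lipschitz in $x$ and $\ptheta$, so \eqref{eq:reflected} has a unique global solution.

By the symmetries of $\bK$, every image of sign $\pm$ moves with velocity $\pm \bK$. This gives $\partial_t n = -(\rho \bK)'$ and therefore
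\begin{equation} \label{eq:K-evolution}
  \partial_t \bK = - A (\rho \bK).
\end{equation}
Let $\Phi_\pm(t,\cdot)$ be the flow maps of $\pm \bK$ and $\Psi_\pm(t,\cdot)$ their inverses. They are increasing $C^1$ diffeomorphisms that fix $x=1$ and satisfy
\begin{equation} \label{eq:symmetry}
  \Psi_\pm(t,x+4) = \Psi_\mp(t,x) + 4, \qquad \Psi_-(t,-2-x) = -2 - \Psi_+(t,x).
\end{equation}

We write a distribution function of $\rho_\pm(0)$ as $x/2 + E_\pm(x)$. Each of the two measures has mass $4$ per period, so $E_\pm$ is $8$-periodic. By \eqref{eq:discrepancy},
\begin{equation} \label{eq:modulus}
  |E_\pm(x) - E_\pm(y)| \lesssim \sqrt{\nu |x-y|} + \nu, \qquad x,y \in \real.
\end{equation}
Composition with $\Psi_\pm$ yields a distribution function of $\rho_\pm(t)$. Thus $\rho$ and $w$ split into regular parts and noise:
\begin{align}
  \rho & = \varrho + \zeta', &
  \varrho & := \tfrac{1}{2}(\Psi_+' + \Psi_-'), \qquad \zeta := \textstyle\sum_\pm E_\pm \circ \Psi_\pm,
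  \label{eq:rho-split} \\
  w & = v' + \tfrac{1}{2}(\Psi_+ - \Psi_-) + \xi, &
  \xi & := \textstyle\sum_\pm \pm (E_\pm \circ \Psi_\pm - E_\pm).
  \label{eq:w-split}
\end{align}
By \eqref{eq:symmetry}, the functions $\varrho$ and $\zeta$ are $4$-periodic and the three summands of $w$ are antiperiodic. The latter excludes a constant of integration in \eqref{eq:w-split}.

\subsection{Convergence}
\label{sec:convergence}

We control the reflected flow by slowly varying majorants of the linear flow, similar to the frequency envelopes of \cite{Tao}. For $q \in \{2,\infty\}$, let
\[
  b_q(t) := \sum_{j \ge 0} 2^j \|\Delta_j v\|_q \min\{1, 2^j \ell_t\}^{5/4} + \sqrt{\nu \ell_t} \, \log m.
\]
Then
\begin{equation} \label{eq:slow}
  b_q(\tau) \le (\ell_\tau / \ell_t)^{5/4} \, b_q(t), \qquad \tau \le t.
\end{equation}
For non-negative functions of time, we use the norm
\[
  [\varphi]_t := \sup_{\tau \le t} \varphi(\tau) + \int_0^t \varphi(\tau) \, \ell_\tau^2 \, d\tau.
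\]
Since $\ell_\tau^2 \, d\tau = -2 \, d\ell_\tau/\ell_\tau$, we have $[\ell^{-\gamma} \min\{1, 2^j \ell\}^{5/4}]_T \lesssim 2^{j\gamma}$ for $\gamma \in \{3/8, 1\}$. With \eqref{eq:scales}, it follows that
\begin{equation} \label{eq:envelope}
  \begin{aligned}
    [b_\infty/\ell]_T & \lesssim \eta := \|v\|_{B^2_{\infty,1}} + (\log m)^{-1/2}, \\
    [b_\infty \ell^{-3/8}]_T & \lesssim \|v\|_{B^{11/8}_{\infty,1}} + \sqrt{h}.
  \end{aligned}
\end{equation}

\begin{lemma} \label{lemma:smooth}
  If $\eta$ is below an absolute constant, then for $t \le T$ and $q \in \{2,\infty\}$
  \begin{equation} \label{eq:smooth}
    \|w(t)\|_q + \ell_t^{-1} \|\bres(t)\|_q + \ell_t^{-2} \|\bK(t)\|_q \lesssim b_q(t).
  \end{equation}
  Moreover, $1/2 \le \Phi_\pm' \le 2$ and $|\Phi_\pm(t,-1) + 1| \lesssim b_\infty(t) + |v'(-1)|$.
\end{lemma}

\begin{proof}
The function
\[
  \Theta(t) := \left[ \ell^{-2} \|\bres\|_\infty + \ell^{-3} \|\bK\|_\infty \right]_t + \int_0^t \ell_\tau \|w(\tau)\|_\infty \, d\tau
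\]
is continuous, with $\Theta(0) \lesssim \eta$. Assume that $\Theta(t_1) \le \epsilon$ for some $t_1 \le T$, where $\epsilon \le 1/8$ is an absolute constant chosen in Step 4. We show \eqref{eq:smooth} on $[0,t_1]$. By \eqref{eq:envelope}, this implies $\Theta(t_1) \lesssim \eta$, so that $\Theta(t_1) \le \epsilon/2$ for small $\eta$. By continuity, we may then take $t_1 = T$.

Fix $q$ and define the finite numbers
\[
  M_w := \sup_{t \le t_1} \frac{\|w(t)\|_q}{b_q(t)}, \qquad
  M_K := \sup_{t \le t_1} \frac{\|\bK(t)\|_q}{\ell_t^2 \, b_q(t)}.
\]
Since $\bK' = -\bres$ and $\bK'' = -w$, Taylor's formula with step $\ell_t$ gives
\begin{equation} \label{eq:landau}
  \|\bres(t)\|_q \lesssim \ell_t^{-1} \|\bK(t)\|_q + \ell_t \|w(t)\|_q \le (M_w + M_K) \, \ell_t \, b_q(t).
\end{equation}
In Steps 1 to 3, we fix $t \le t_1$ and abbreviate $\ell = \ell_t$ and $b = b_q(t)$. For $t/2 \le \tau \le t$ we have $\ell_\tau \sim \ell$ and $b_q(\tau) \lesssim b$.

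\medskip
\emph{Step 1: The flow maps.} Let $X_\pm(\tau,x) := \Phi_\pm(\tau, \Psi_\pm(t,x))$ be the trajectory that passes through $x$ at time $t$. The variational equation of the flow gives
\begin{equation} \label{eq:jacobian}
  \Psi_\pm'(t,x) = e^{\psi_\pm(t,x)}, \qquad \psi_\pm(t,x) = \pm \int_0^t \bres(\tau, X_\pm(\tau,x)) \, d\tau.
\end{equation}
Since $\int_0^t \|\bres\|_\infty \le \epsilon$, the spatial derivatives of $\Phi_\pm$, $\Psi_\pm$ and $X_\pm$ lie in $[e^{-\epsilon}, e^\epsilon]$. The bound $\Theta \le \epsilon$ further implies
\begin{equation} \label{eq:maps}
  \|\varrho - 1\|_\infty \le 2\epsilon, \qquad
  |X_\pm(\tau,x) - x| \le 2 \epsilon \ell_\tau, \qquad
  \|\psi_\pm'(t)\|_q \lesssim \int_0^t \|w\|_q,
\end{equation}
and $\|\psi_\pm'(t)\|_\infty \lesssim \epsilon/\ell$. The transport equation $\partial_t \psi_\pm = \mp \bK \psi_\pm' \pm \bres$ then yields $\|\partial_t \psi_\pm\|_\infty \lesssim \epsilon \ell^2$. Hence
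\begin{equation} \label{eq:density-time}
  \|\varrho(t) - \varrho(\tau)\|_\infty \lesssim \epsilon \, (t-\tau) \, \ell^2, \qquad t/2 \le \tau \le t.
\end{equation}
Finally, let $\varphi$ be $\zeta(\tau)$ or $\xi(\tau)$ for any $\tau \le t$. By \eqref{eq:modulus} and $\ell \ge \nu$, its oscillation on intervals of length $\ell$ is $\lesssim \sqrt{\nu \ell}$. Its moving average $\varphi_1$ over windows of length $\ell$ therefore provides a splitting
\begin{equation} \label{eq:noise-split}
  \varphi = \varphi_1 + \varphi_2, \qquad \ell \|\varphi_1'\|_\infty + \|\varphi_2\|_\infty \lesssim \sqrt{\nu \ell},
\end{equation}
which preserves periodicity and antiperiodicity.

\medskip
\emph{Step 2: The bound for $\bK$.} We freeze the coefficient $\varrho_t := \varrho(t)$ in \eqref{eq:K-evolution}. Duhamel's formula and \eqref{eq:rho-split} give
\[
  \bK(t) = e^{-\frac{t}{2} A \varrho_t} A w(t/2)
  - \int_{t/2}^t e^{-(t-\tau) A \varrho_t} A \left[ (\varrho - \varrho_t) \bK + \bK \zeta' \right](\tau) \, d\tau.
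\]
We apply Lemma \ref{lemma:semigroup} to each term. The first has norm $\lesssim M_w \ell^2 b$. By \eqref{eq:density-time} and $(t-\tau) \ell_{t-\tau}^2 \le 1$, the contribution of $(\varrho - \varrho_t) \bK$ is $\lesssim \epsilon M_K \ell^2 b$. For the noise, \eqref{eq:noise-split} gives
\[
  \bK \zeta' = \bK \zeta_1' + \bres \zeta_2 + (\bK \zeta_2)'.
\]
By \eqref{eq:landau}, its contribution is at most a constant times
\[
  (M_w + M_K) \, \ell^2 b \int_{t/2}^t \left( \sqrt{\nu/\ell} \; \ell_{t-\tau}^2 + \sqrt{\nu \ell} \; \ell_{t-\tau} \right) d\tau.
\]
By \eqref{eq:scales}, the integral is $\lesssim \sqrt{\nu/\ell} \, \log m \le \eta$. We conclude that
\begin{equation} \label{eq:MK}
  M_K \lesssim M_w + (\epsilon + \eta) M_K.
\end{equation}

\medskip
\emph{Step 3: The bound for $w$.} Let
\[
  V(t) := \int_0^t \bK \, d\tau, \qquad Q := \tfrac{1}{2}(\Psi_+ - \Psi_-) + V, \qquad G := v' + Q + \xi.
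\]
By \eqref{eq:w-split}, we have $w = G - V$, and thus $\dot{V} = A(G - V)$. Solving this linear equation for $V$ and splitting the integral at $t/2$, we obtain
\[
  w(t) = e^{-\frac{t}{2} A} G(t) - \int_0^{t/2} A e^{-(t-\tau)A} G(\tau) \, d\tau
  + \int_{t/2}^t A e^{-(t-\tau)A} [G(t) - G(\tau)] \, d\tau.
\]
By Lemma \ref{lemma:semigroup},
\begin{equation} \label{eq:w-bound}
  \|w(t)\|_q \lesssim \sup_{t' \le t} \|e^{-\frac{t}{4} A} G(t')\|_q + \int_{t/2}^t \ell_{t-\tau}^2 \|G(t) - G(\tau)\|_q \, d\tau.
\end{equation}

We begin with the integral. From $\partial_t \Psi_\pm = \mp \bK \Psi_\pm'$ we get $\dot{Q} = (1-\varrho) \bK$ and $\|\Psi_\pm(t) - \Psi_\pm(\tau)\|_\infty \lesssim \ell$. With \eqref{eq:modulus}, this shows
\[
  \|G(t) - G(\tau)\|_q \lesssim \epsilon \, (t-\tau) M_K \ell^2 b + \sqrt{\nu \ell}.
\]
Thus the integral is $\lesssim \epsilon M_K b + \sqrt{\nu \ell} \, \log m \le (\epsilon M_K + 1) b$.

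In the supremum, we treat the three summands of $G$ separately. By \eqref{eq:smoothing} and \eqref{eq:noise-split},
\[
  \|e^{-\frac{t}{4} A} v'\|_q \lesssim \sum_j 2^j \|\Delta_j v\|_q \min\{1, 2^j \ell\}^2 \le b,
  \qquad
  \|e^{-\frac{t}{4} A} \xi(t')\|_q \lesssim \sqrt{\nu \ell} \le b.
\]
In $Q$, the terms of first order cancel. Indeed, \eqref{eq:jacobian} at time $t'$ gives $Q'(t') = U + \int_0^{t'} U_\tau \, d\tau$ with the antiperiodic functions
\[
  U := \frac{1}{2} \sum_\pm \pm \left( e^{\psi_\pm} - 1 - \psi_\pm \right), \qquad
  U_\tau := \frac{1}{2} \sum_\pm \left[ \bres(\tau, X_\pm(\tau,\cdot)) - \bres(\tau,\cdot) \right].
\]
By \eqref{eq:maps}, $|U_\tau(x)|$ is at most the integral of $|w(\tau)|$ over the $2\epsilon\ell_\tau$ neighborhood of $x$. Together with the chain rule, we obtain
\[
  \|U'\|_q \lesssim \epsilon \int_0^t \|w\|_q, \qquad
  \|U_\tau\|_q \lesssim \epsilon \ell_\tau \|w(\tau)\|_q, \qquad
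  \|U_\tau'\|_q \lesssim \|w(\tau)\|_q.
\]
Now $Q = -A \partial_x Q'$, and Lemma \ref{lemma:semigroup} gives $\|e^{-\frac{t}{4} A} A \partial_x \varphi\|_q \lesssim \ell \min\{\|\varphi\|_q, \ell \|\varphi'\|_q\}$. Bounding the minimum by the geometric mean and then using \eqref{eq:slow}, we arrive at
\begin{align*}
  \|e^{-\frac{t}{4} A} Q(t')\|_q
  & \lesssim \sqrt{\epsilon} \, \ell^{3/2} \int_0^t \ell_\tau^{1/2} \|w(\tau)\|_q \, d\tau \\
  & \le \sqrt{\epsilon} \, M_w b \, \ell^{1/4} \int_0^t \ell_\tau^{7/4} \, d\tau
  \lesssim \sqrt{\epsilon} \, M_w b.
\end{align*}
Inserting all bounds into \eqref{eq:w-bound} yields
\begin{equation} \label{eq:Mw}
  M_w \lesssim 1 + \sqrt{\epsilon} M_w + \epsilon M_K.
\end{equation}

\medskip
\emph{Step 4: Conclusion.} The constants in \eqref{eq:MK} and \eqref{eq:Mw} do not depend on $\epsilon$. For small $\epsilon$ and $\eta$, the two inequalities imply $M_w + M_K \lesssim 1$. With \eqref{eq:landau}, this proves \eqref{eq:smooth}.

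The bounds for $\Phi_\pm'$ were shown in Step 1. By \eqref{eq:symmetry}, the number $y := |\Psi_\pm(t,-1) + 1|$ does not depend on the sign and equals $\frac{1}{2} |\Psi_+ - \Psi_-|(t,-1)$. Letting $x \to -1$ in \eqref{eq:w-split} and using \eqref{eq:modulus}, we find
\[
  y \lesssim \|w(t)\|_\infty + |v'(-1)| + \sqrt{\nu y} + \nu.
\]
Since $\nu \le b_\infty(t)$ and $|\Phi_\pm(t,-1) + 1| \le 2y$, the last claim follows.
\end{proof}

\subsection{Perturbations}
\label{sec:perturbations}

We return to the gradient flow \eqref{eq:particles} for an arbitrary $g \in L_2(D)$.

\begin{lemma} \label{lemma:stability}
  There is an absolute constant $\eta_1 \in (0,1)$ with the following property. If $t \le T$ and $v$ satisfies $\eta \le \eta_1$ and $|v'(-1)| \le \eta_1 \ell_t$, then
  \[
    \|\res(t)\| \lesssim \|\res(0) - v\| + \ell_t^2 \|v\|_{B^2_{2,\infty}} + \|v\|_{B^{11/8}_{\infty,1}}^4 + |v'(-1)|^{5/2} + \sqrt{h} \, \ell_t^{3/2}.
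  \]
\end{lemma}

\begin{proof}
Let $\ptheta$ be the reflected flow with initial residual $v$. Unless stated otherwise, all quantities, including $\ell = \ell_\tau$, are evaluated at a time $\tau \le t$. On $\real^m$ we use the inner product $(x,y)_m := \frac{2}{m} \sum_r x_r y_r$ with norm $|\cdot|_m$. Functions and products act on vectors componentwise. The \emph{mass} of a set of indices is $2/m$ times its cardinality.

Set $d := C (b_\infty + |v'(-1)|)$, where by Lemma \ref{lemma:smooth} we can choose $C \ge 1$ such that $-1-d \le \ptheta_r < 1$ for all $r$. From \eqref{eq:envelope} and the assumption on $v'(-1)$, we get
\begin{equation} \label{eq:d}
  [d/\ell]_t \lesssim \eta_1, \qquad
  \Gamma := [d \, \ell^{-3/8}]_t \lesssim \|v\|_{B^{11/8}_{\infty,1}} + \sqrt{h} + |v'(-1)|^{5/8}.
\end{equation}
For small $\eta_1$ we have $\nu \le d \le \ell$. Also $\Gamma \ge d(0) \ge \sqrt{\nu}$. By Lemma \ref{lemma:smooth},
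\begin{equation} \label{eq:reference}
  \|w\|_\infty \lesssim d, \qquad \|\bres\|_\infty \lesssim d \ell, \qquad \|\bK\|_\infty \lesssim d \ell^2.
\end{equation}
Since $\Phi_\pm$ is bi-Lipschitz, \eqref{eq:discrepancy} implies
\begin{equation} \label{eq:density}
  \frac{2}{m} \# \{r : \ptheta_r \in I\} \lesssim |I| \qquad \text{for all intervals with } |I| \ge \nu.
\end{equation}

\medskip
\emph{Step 1: The modulated energy.} We compare the two flows by
\[
  \begin{gathered}
    e := \res(0) - v, \qquad z := f_\theta - f_\ptheta + e, \qquad Z := \Int z, \\
    \delta := \theta - \ptheta, \qquad W(\tau) := \int_0^\tau |\dot{\delta}|_m.
  \end{gathered}
\]
Note that $z(0) = e$ and $|\delta|_m \le W$. We claim that on $D$
\begin{equation} \label{eq:decomposition}
  \res = z + \bres + \beta, \qquad \beta(x) := \frac{2}{m} \sum_r a_r \sigma(-2 - \ptheta_r - x).
\end{equation}
This is equivalent to $f_\ptheta - \beta - f_{\theta(0)} = \bres - v$. Both sides of this identity have second derivative $n - n(0)$ in $(-1,1)$, value zero at $-1$ and slope zero at $1$, which proves it.

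Only indices with $\ptheta_r < -1$ contribute to $\beta$ on $D$. By \eqref{eq:density}, we have $|\beta| \lesssim d^2$, and $\beta$ vanishes to the right of $-1+d$. Subtracting \eqref{eq:reflected} from \eqref{eq:particles} gives
\begin{equation} \label{eq:delta}
  a \dot{\delta} = Z(\theta) + \gamma + \varepsilon,
\end{equation}
where
\[
  \gamma := \Int(\bres + \beta)(\theta) - \Int(\bres + \beta)(\ptheta), \qquad
  \varepsilon := \Int(\bres + \beta)(\ptheta) - \bK(\ptheta).
\]
By \eqref{eq:reference}, we have $|\gamma|_m \lesssim d \ell W$. The defect $\varepsilon$ vanishes outside the set $\mathcal{B} := \{r : \ptheta_r < -1+d\}$, which has mass $\lesssim d$. Since $\bres(-1) = 0$ and $\|w\|_\infty \lesssim d$, we have $|\bres| \lesssim d^2$ within distance $d$ of $-1$. Hence $|\varepsilon_r| \lesssim d^3$ and $|\varepsilon|_m \lesssim d^{7/2}$.

Differentiating the networks, we find $\frac{1}{2} \frac{d}{d\tau} \|z\|^2 = -(Z(\theta), a \dot{\theta})_m + (Z(\ptheta), a \dot{\ptheta})_m$. With \eqref{eq:delta}, this becomes
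\begin{equation} \label{eq:energy}
  \frac{1}{2} \frac{d}{d\tau} \|z\|^2 + |Z(\theta)|_m^2
  = - (Z(\theta), \gamma + \varepsilon)_m - (Z(\theta) - Z(\ptheta), a \dot{\ptheta})_m.
\end{equation}
We estimate the right hand side in terms of
\[
  Y^2 := \sup_{\tau \le t} \|z\|^2 + \int_0^t |Z(\theta)|_m^2, \qquad
  \Omega := d W + d^4 \ell^{-3/2}, \qquad
  \Omega_* := [\Omega]_t.
\]

\medskip
\emph{Step 2: The weight distance.} By \eqref{eq:delta}, we have $\dot{W} \lesssim |Z(\theta)|_m + d \ell W + d^{7/2}$. By \eqref{eq:d}, we have $\int_0^t d(\tau) \ell_\tau \, d\tau \lesssim 1$ and $d^{7/2} \le \Gamma^3 \ell^{13/8}$. Gronwall's and the Cauchy--Schwarz inequality give $W \lesssim Y/\ell + \Gamma^3 \ell^{-3/8}$. Since also $d^4 \ell^{-3/2} \le \Gamma^3 d \, \ell^{-3/8}$, we obtain from \eqref{eq:d} that
\begin{equation} \label{eq:Omega}
  \Omega_* \lesssim \eta_1 Y + \Gamma^4.
\end{equation}

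\medskip
\emph{Step 3: The first term in \eqref{eq:energy}.} By \eqref{eq:discrepancy} and \eqref{eq:scales}, the set $\mathcal{N} := \{r : \theta_r(0) \le -1+\ell\}$ has mass $\sim \ell$. For $r \in \mathcal{B} \cup \mathcal{N}$ we have $|\ptheta_r + 1| \lesssim \ell$ and hence
\[
  |Z(\theta_r) - Z(-1)| \le |\theta_r + 1|^{1/2} \|z\| \lesssim \left( \ell^{1/2} + \ell^{-1/2} |\delta_r| \right) \|z\|.
\]
Averaging over $\mathcal{N}$ yields
\[
  |Z(-1)| \lesssim \ell^{-1/2} |Z(\theta)|_m + (\ell^{1/2} + \ell^{-1} W) \|z\|.
\]
Summing over $\mathcal{B}$ and using $d \le \ell$, we obtain
\[
  |(Z(\theta), \varepsilon)_m| \lesssim d^4 \ell^{-1/2} |Z(\theta)|_m + \left( d^4 \ell^{1/2} + d \ell^2 W \right) \|z\|.
\]
With the bound for $\gamma$ and $\int_0^t \Omega^2 \ell^2 \le \Omega_*^2$, it follows that
\begin{equation} \label{eq:first-term}
  \int_0^t |(Z(\theta), \gamma + \varepsilon)_m|
  \lesssim \int_0^t \Omega \left( \ell \, |Z(\theta)|_m + \ell^2 \|z\| \right)
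  \lesssim \Omega_* Y.
\end{equation}

\medskip
\emph{Step 4: The second term in \eqref{eq:energy}.} In this step, functions on $D$ are extended by zero. The truncated maximal function
\[
  \Max \varphi(x) := \sup_{R \ge \nu} \frac{1}{2R} \int_{x-R}^{x+R} |\varphi|
\]
varies by at most a factor of two on intervals of length $\nu$. Therefore, \eqref{eq:density} and the $L_2$ boundedness of the Hardy--Littlewood maximal operator give
\begin{equation} \label{eq:maximal}
  |\Max \varphi(\ptheta)|_m \lesssim \|\Max \varphi\|_{L_2(\real)} \lesssim \|\varphi\|.
\end{equation}
The integral of $|\varphi|$ between $\ptheta_r$ and $\theta_r$ is $\lesssim (|\delta_r| + \nu) \Max \varphi(\ptheta_r)$. By duality, \eqref{eq:maximal} thus implies
\begin{equation} \label{eq:slope}
  \|(f_\theta - f_\ptheta)'\|_{L_2(D)} \lesssim W + \nu.
\end{equation}

Next, we separate the oscillations of $e$ below the scale $\nu$. Partition $\real$ into cells of equal length in $[\nu, 2\nu]$ such that $D$ is a union of cells. Let $e_0$ be $e$ minus its cell averages, and let $P := \Int e_0$. Let $z^*$ be the piecewise constant function whose value on a cell is the supremum of $|z - e_0|$ plus the average of $|e_0|$. On each cell in $D$, the function $z - e_0$ differs from $f_\theta - f_\ptheta$ by a constant. The Sobolev inequality on the cells and \eqref{eq:slope} yield
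\[
  \|z^*\| \lesssim \|z\| + \|e\| + \nu (W + \nu) \lesssim Y + \Omega_* + \Gamma^4,
\]
where we have used $\nu \le d$ and $\nu \le \Gamma^2$.

Let $\hat{\theta}_r$ be the point of $[\ptheta_r - \nu, \ptheta_r + \nu]$ closest to $\theta_r$. Then
\begin{equation} \label{eq:increment}
  \left| Z(\theta_r) - Z(\ptheta_r) - \left( P(\hat{\theta}_r) - P(\ptheta_r) \right) \right| \lesssim |\delta_r| \, \Max z^*(\ptheta_r).
\end{equation}
Indeed, if $|\delta_r| \le \nu$, the left hand side is at most the integral of $|z - e_0|$ between $\ptheta_r$ and $\theta_r$, and on this interval $|z - e_0| \le z^* \lesssim \Max z^*(\ptheta_r)$. If $|\delta_r| > \nu$, it is at most the integral of $z^*$ over all cells that meet this interval, and these lie within distance $3 |\delta_r|$ of $\ptheta_r$.

Since $|\dot{\ptheta}_r| \lesssim d \ell^2$, by \eqref{eq:maximal} the error in \eqref{eq:increment} contributes to the time integral of \eqref{eq:energy} at most a constant times
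\begin{equation} \label{eq:second-term}
  \int_0^t \ell^2 \, \Omega \, \|z^*\| \lesssim \Omega_* (Y + \Omega_* + \Gamma^4).
\end{equation}
In the remaining term, we integrate by parts in time. For almost every $\tau$,
\[
  \left( P(\hat{\theta}_r) - P(\ptheta_r) \right) \dot{\ptheta}_r
  = \frac{d}{d\tau} \int_{\ptheta_r}^{\hat{\theta}_r} P - P(\hat{\theta}_r) \frac{d}{d\tau} (\hat{\theta}_r - \ptheta_r).
\]
The function $P$ vanishes at all endpoints of cells, so that $|P| \lesssim \nu \Max e(\ptheta_r)$ on $[\ptheta_r - \nu, \ptheta_r + \nu]$. Moreover, $\hat{\theta}_r - \ptheta_r$ is a truncation of $\delta_r$, so that it is bounded by $|\delta_r|$ and its derivative by $|\dot{\delta}_r|$. With \eqref{eq:maximal}, we obtain for all $\tau \le t$
\begin{equation} \label{eq:corrector}
  \left| \int_0^\tau (P(\hat{\theta}) - P(\ptheta), a \dot{\ptheta})_m \right| \lesssim \nu \|e\| W(\tau) \le \Omega_* Y.
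\end{equation}

\medskip
\emph{Step 5: Conclusion.} We integrate \eqref{eq:energy} and insert \eqref{eq:first-term}, \eqref{eq:second-term} and \eqref{eq:corrector}. With \eqref{eq:Omega}, we find
\[
  Y^2 \lesssim \|e\|^2 + \Omega_* (Y + \Omega_* + \Gamma^4) \lesssim \|e\|^2 + \eta_1 Y^2 + \Gamma^4 Y + \Gamma^8.
\]
For small $\eta_1$, this implies $Y \lesssim \|e\| + \Gamma^4$. From now on, let $\tau = t$. By \eqref{eq:decomposition} and Lemma \ref{lemma:smooth},
\[
  \|\res(t)\| \lesssim \|e\| + \Gamma^4 + \ell \, b_2 + d^{5/2}.
\]
The definition of $b_q$ and Bernstein's inequality give
\[
  b_2 \lesssim \ell \|v\|_{B^2_{2,\infty}} + \sqrt{h \ell}, \qquad
  b_\infty \lesssim \ell^{1/2} \|v\|_{B^2_{2,\infty}} + \sqrt{h \ell}.
\]
Since $b_\infty \le \ell$, we have $d^{5/2} \lesssim \ell^{3/2} b_\infty + |v'(-1)|^{5/2}$. The lemma now follows from the bound for $\Gamma$ in \eqref{eq:d} and $h^2 \le \sqrt{h} \, \ell^{3/2}$.
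\end{proof}

\subsection{Proof of the Theorem}
\label{sec:combine}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
The loss is non-increasing, and at time $T$ the two time dependent terms of the claimed bound are $\lesssim h^2$. It therefore suffices to consider $t \le T$. Write $\ell = \ell_t$. We apply Lemma \ref{lemma:stability} to $v = v_0 - u$, where $v_0$ is a smooth approximation of the initial network. Let $c_1$ be a sufficiently small multiple of $\eta_1$, and let $c$ be a sufficiently small multiple of $c_1$.

\begin{enumerate}
  \item \emph{The slope of $u$:} We may assume $|u'(-1)| \le c_1 \ell$. Otherwise, set $l := |u'(-1)|/c_1 \in (\ell, 1]$ and subtract from $u$ the function
  \[
    u_\partial(x) := u'(-1) \, l \, \varphi((x+1)/l),
  \]
  where $\varphi \in C_c^\infty(-1,1)$ is odd with $\varphi'(0) = 1$. The difference has slope zero at $-1$. By scaling, $\|u_\partial\|_{B^2_{\infty,1}} \lesssim c_1$ and
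  \[
    \|u_\partial\| + \ell^2 \|u_\partial\|_{B^2_{2,\infty}} + \|u_\partial\|_{B^{11/8}_{\infty,1}}^4 \lesssim l^{5/2} \lesssim |u'(-1)|^{5/2},
  \]
  which is covered by the claimed bound.

  \item \emph{The initial network:} Write $f_{\theta(0)} = F + 2 \bar{a} y$ with $y(x) = x+1$ on $D$. By \eqref{eq:discrepancy}, we have $|\bar{a}| \lesssim \sqrt{\nu}$. Since $F(-1) = F'(1) = 0$, the extension of $F$ satisfies $F'' = n(0)$, so that $F'$ has the modulus \eqref{eq:modulus}. The extension of $y$ is a triangle wave. Hence
  \[
    \|\Delta_j F\|_\infty \lesssim 2^{-j} \left( \sqrt{\nu 2^{-j}} + \nu \right), \qquad
    \|\Delta_j y\|_q \lesssim 2^{-j(1+1/q)}.
  \]
  Let $J := \lfloor \log_2 (1/\ell) \rfloor$, let $J'$ be the largest integer in $[0,J]$ with $2^{J'} |\bar{a}| \le c_1$, and set $v_0 := S_J F + 2 \bar{a} S_{J'} y$. We have $2^{-J'} \lesssim \ell + |\bar{a}|$, and summation of geometric series gives
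  \begin{align*}
    \|f_{\theta(0)} - v_0\| & \lesssim \sqrt{\nu} \, \ell^{3/2} + |\bar{a}|^{5/2}, &
    \|v_0\|_{B^2_{\infty,1}} & \lesssim \sqrt{\nu/\ell} + c_1, \\
    \|v_0\|_{B^{11/8}_{\infty,1}} & \lesssim \sqrt{\nu} + |\bar{a}|^{5/8}, &
    \|v_0\|_{B^2_{2,\infty}} & \lesssim \sqrt{\nu/\ell}.
  \end{align*}
  Finally, $F'(-1) + 2\bar{a} = 0$ and $y' = 1$ on $(-3,1)$. The modulus of $F'$ and the decay of the kernel of $S_{J'}$ then yield
  \[
    |v_0'(-1)| \lesssim \sqrt{\nu \ell} + |\bar{a}| 2^{-J'} \lesssim \sqrt{\nu \ell}.
  \]
\end{enumerate}
The constants in the two $B^2_{\infty,1}$ bounds do not depend on $c_1$. By \eqref{eq:scales}, the function $v = v_0 - u$ thus satisfies the assumptions of Lemma \ref{lemma:stability} for small $c_1$ and large $m$. We have $\res(0) - v = (f_{\theta(0)} - v_0) - (g - u)$. Since $\nu \le h \le \ell$, all contributions of $v_0$ to the bound of the lemma are $\lesssim \mathcal{E}(t)$. This proves the theorem.
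\end{proof}

\section{Proof of Theorems \ref{th:main} and \ref{th:lower}}
\label{sec:proof-main}

In this section, $\mu$ is no longer normalized.

\subsection{Approximation with Bounded Curvature}

We construct the function $u$ in Theorem \ref{th:oracle} by truncating the values of each frequency block of $g$, as is customary in real interpolation of $L_p$ spaces \cite{BL}.

\begin{lemma} \label{lemma:besov}
  Let $0<s<2$, $2 \le p \le \infty$, $g \in B^s_{p,\infty}$ and let $\mu$ be sufficiently large. On the event of Theorem \ref{th:oracle}, for all $t \ge 0$
  \[
    \|\res(t)\| \lesssim \mu^{-2\alpha} + \ell_t^s + \mu^{-3} \log^4 \mu + \mu^{-3/2} |g'(-1)|^{5/2} + \mu \, \mathcal{E}(t).
  \]
  The term with $g'(-1)$ is present only if $s > 1+1/p$. If $p = 4/(2-s)$ or $s = 1+1/p$, the term $\mu^{-2\alpha}$ is multiplied by a power of $\log \mu$.
\end{lemma}

\begin{proof}
Let $\ell = \ell_t$ and $\bar{s} := s - 1/p$, so that $\|\Delta_j g\|_p \lesssim 2^{-js}$ and $\|\Delta_j g\|_\infty \lesssim 2^{-j\bar{s}}$. Let $R$ be a small constant multiple of $\mu$ and
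\[
  J_0 := \left\lfloor \frac{\log_2 R}{2 - \bar{s}} \right\rfloor, \qquad
  J_1 := \left\lfloor \frac{\log_2 R}{2 - s} \right\rfloor, \qquad
  J := \min \{ J_1, \lfloor \log_2(1/\ell) \rfloor \}.
\]
For $j \le J_0$, set $g_j := \Delta_j g$. For $J_0 < j \le J_1$, let $g_j$ be $\Delta_j g$ with its values truncated at $\pm c_j R 4^{-j}$, where the weights $c_j > 0$ are chosen below and satisfy $\sum_j c_j \lesssim 1$. Truncation preserves the symmetries of the extension. With $\tilde{\Delta}_j := \Delta_{j-1} + \Delta_j + \Delta_{j+1}$ and $\Delta_{-1} := 0$, we have $\tilde{\Delta}_j \Delta_j = \Delta_j$. Define
\[
  u := \sum_{j \le J} \tilde{\Delta}_j g_j.
\]
Then $\|u\|_{B^2_{\infty,1}} \lesssim \sum_{j \le J} 4^j \|g_j\|_\infty \lesssim R$, so that $u$ is admissible in Theorem \ref{th:oracle} if $R/\mu$ is small enough. We estimate the terms of that theorem.

\begin{enumerate}
  \item \emph{Time dependent term:} Since $|g_j| \le |\Delta_j g|$ and $p \ge 2$, we have $\ell^2 \|u\|_{B^2_{2,\infty}} \lesssim \ell^2 2^{J(2-s)} \le \ell^s$.

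  \item \emph{Approximation error:} The omitted blocks contribute
  \[
    \|g - S_J g\| \lesssim 2^{-Js} \lesssim \ell^s + R^{-s/(2-s)}.
  \]
  Truncated blocks occur only for $p<\infty$. For these, Chebyshev's inequality gives
  \[
    \|\Delta_j g - g_j\| \lesssim (c_j R 4^{-j})^{1-p/2} \|\Delta_j g\|_p^{p/2} \lesssim c_j^{1-p/2} \epsilon_j,
  \]
  where $\epsilon_j := R^{1-p/2} 2^{j\gamma}$ and $\gamma := p(2-s)/2 - 2$. At the two ends of the range,
  \[
    \epsilon_{J_0} \sim R^{-(\bar{s}+1/2)/(2-\bar{s})}, \qquad \epsilon_{J_1} \sim R^{-s/(2-s)},
  \]
  and the larger of these numbers is $\sim \mu^{-2\alpha}$. If $\gamma \ne 0$, let $J_* \in \{J_0, J_1\}$ be the end at which $\epsilon_j$ is largest, and set $c_j := 2^{-|\gamma| |j - J_*|/p}$. Then $c_j^{1-p/2} \epsilon_j$ decays geometrically away from $J_*$, and its sum is $\lesssim \mu^{-2\alpha}$. If $\gamma = 0$, i.e.\ $p = 4/(2-s)$, we set $c_j := 1/J_1$ and lose a factor $(\log \mu)^{p/2}$.

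  \item \emph{Boundary terms:} Let $N := 2^{\min\{J, J_0\}}$. Since $\bar{s} + 1/2 \ge s$, we have
  \[
    \mu \gtrsim N^{2 - \bar{s}}, \qquad N^{-\bar{s} - 1/2} \lesssim \ell^s + \mu^{-2\alpha}.
  \]
  If there are truncated blocks in $u$, then $N = 2^{J_0}$, and for $k \in \{1, 11/8\}$ they contribute $\lesssim R N^{k-2} \sim N^{k-\bar{s}}$ to $\sum_j 2^{jk} \|g_j\|_\infty$.

  For $\bar{s} < 11/8$, it follows that $\|u\|_{B^{11/8}_{\infty,1}} \lesssim N^{11/8 - \bar{s}}$, and the third term of Theorem \ref{th:oracle} is $\lesssim N^{-\bar{s} - 1/2}$. For $\bar{s} \ge 11/8$, the norm is $\lesssim \log \mu$, which gives the term $\mu^{-3} \log^4 \mu$.

  Likewise, $|u'(-1)| \lesssim N^{1-\bar{s}}$ for $\bar{s} < 1$ and $|u'(-1) - g'(-1)| \lesssim N^{1-\bar{s}}$ for $\bar{s} > 1$. In both cases we use $\mu^{-3/2} N^{5(1-\bar{s})/2} \lesssim N^{-\bar{s} - 1/2}$. For $\bar{s} = 1$, we have $|u'(-1)| \lesssim \log \mu$ and $\mu^{-3/2} \le \mu^{-2\alpha}$. \qedhere
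\end{enumerate}
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem \ref{th:main}]
We apply Lemma \ref{lemma:besov} with $\mu = \sqrt{m}/2$. Since $mh \le \Lambda^{5/2}$, we have $\mu \sqrt{h} \le \Lambda^{5/4}$ and $\mu h^2 + \mu^{-3} \log^4 \mu \lesssim \Lambda^5 m^{-3/2}$. In general $|\bar{a}| \lesssim \sqrt{\nu}$, so that the terms with $\bar{a}$ and $g'(-1)$ are $\lesssim \Lambda^{5/4} m^{-3/4}$. Under the additional assumptions, the term with $g'(-1)$ is absent or zero, and $|\bar{a}| \le 1/m$ gives $\mu |\bar{a}|^{5/2} \le m^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:typical}]
Fix a finite $p > 4/(2-s)$ with $s \ne 1+1/p$. Since $|\phi_k| \le 1$, Khintchine's inequality gives $\mathbb{E} \|\Delta_j g\|_p^2 \lesssim \|\Delta_j g\|^2$, where the right hand side does not depend on the $\epsilon_k$. Multiplying by $4^{js}$ and summing, we see that $g \in B^s_{p,2} \subset B^s_{p,\infty}$ almost surely. Theorem \ref{th:main} applies with $\alpha = s/(4-2s) < 3/4$.
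\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spline}]
We apply Lemma \ref{lemma:besov} with $p = \infty$ and $\mu = m^{2-s}/2$. Then $\mu^{-2\alpha} \sim m^{-s}$, and $\mu^{-3} \lesssim m^{-s}$ because $s \le 3/2$. For $t \ge m^2$, we have $\mu \, \mathcal{E}(t) \lesssim \mu h^2 \le \Lambda^5 m^{-s}$. The logarithmic factors, including $(\log \mu)^{5/2}$ for $s=1$, are $\lesssim \Lambda^5$.
\end{proof}

\subsection{Lower Bounds}

It was observed informally in \cite{GW} that outer weights of fixed size limit the approximation rate. The following proof quantifies two such limits: the slope of the network has total variation at most $\sqrt{m}$, and it takes values in $m^{-1/2} \mathbb{Z}$.

\begin{proof}[Proof of Theorem \ref{th:lower}]
For the first claim, fix $0 \ne \varphi \in C_c^\infty(-1,1)$. For large $N$, let $g := N^{-s-2} (\varphi(x) \cos Nx)''$. Then $\|g\| \sim N^{-s}$ and $\|\Delta_j g\|_\infty \lesssim N^{-s} \min\{1, N^2 4^{-j}\}$, so that $\|g\|_{B^s_{\infty,1}} \lesssim 1$. Integrating by parts twice, we obtain for all $\theta$ and $a$
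\[
  \left| \int_D f_\theta \, g \right| = \frac{N^{-s-2}}{\sqrt{m}} \left| \sum_r a_r \varphi(\theta_r) \cos N\theta_r \right| \lesssim \sqrt{m} \, N^{-s-2}.
\]
If $N^{2-s}$ is a sufficiently large constant multiple of $\sqrt{m}$, this is at most $\|g\|^2/2$. The Cauchy--Schwarz inequality then gives $\|f_\theta - g\| \ge \|g\|/2 \sim m^{-s/(4-2s)}$.

For the second claim, consider the points of $[0,1/2]$ at which $g'$ has distance at least $\lambda/4$ from $\lambda \mathbb{Z}$. This set contains $\sim \sqrt{m}$ disjoint intervals of length $\lambda/2$, and hence $2m$ disjoint open intervals of length $\sim 1/m$. At least $m$ of these contain no breakpoint. On each of them, $f_\theta'$ is a constant in $\lambda \mathbb{Z}$, so that $(f_\theta - g)'$ has constant sign and modulus at least $\lambda/4$. Each such interval contributes $\gtrsim \lambda^2 m^{-3}$ to $\|f_\theta - g\|^2$, and together they contribute $\gtrsim \lambda^2 m^{-2} = m^{-3}$.
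\end{proof}

\section{Auxiliary Results}
\label{sec:auxiliary}

\subsection{Concentration at the Initial Value}

\begin{lemma} \label{lemma:concentration}
  For independent or alternating signs, with probability at least $1 - e^{-\Lambda}$, the bound \eqref{eq:discrepancy} holds for both signs and all intervals $I \subset D$.
\end{lemma}

\begin{proof}
For a fixed sign and interval, the count $N_I$ in \eqref{eq:discrepancy} is binomial with mean $m|I|/4 + O(1)$. By Bernstein's concentration inequality, we have $|N_I - \mathbb{E} N_I| \lesssim \sqrt{\Lambda \mathbb{E} N_I} + \Lambda$ with probability at least $1 - 2e^{-2\Lambda}$. Since $\Lambda \ge \log^2 m$, a union bound covers the $O(m^2)$ intervals with endpoints in $\frac{1}{m} \mathbb{Z}$. Every other interval lies between two of these, the inner one possibly empty, whose lengths differ by at most $2/m \le \nu$.
\end{proof}

\subsection{Semigroup Estimates}

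The following lemma is an instance of the resolvent calculus for analytic semigroups, see \cite{Lunardi}. We write $A \varrho$ for the bounded operator $\varphi \mapsto A(\varrho \varphi)$.

\begin{lemma} \label{lemma:semigroup}
  Let $q \in \{2,\infty\}$ and let $\varrho$ be $4$-periodic with $\|\varrho - 1\|_\infty \le 1/4$. For antiperiodic $\varphi$, $t \ge 0$ and $k \in \{0,1,2\}$, we have
  \[
    \|e^{-t A \varrho} A \partial_x^k \varphi\|_q \lesssim \ell_t^{2-k} \|\varphi\|_q.
  \]
  In particular,
  \begin{equation} \label{eq:smoothing}
    \|e^{-tA} \varphi\|_q \lesssim \ell_t^k \|\varphi^{(k)}\|_q.
  \end{equation}
\end{lemma}

\begin{proof}
The operators $A \varrho$ and $A \partial_x^k$ are bounded on antiperiodic $L_q$ functions, which settles $t \le 1$. For complex $z \ne 0$ with $|\arg z| \le 2\pi/3$, the operator $R_z := (1 - z \partial_x^2)^{-1}$ is the convolution with $\frac{1}{2\sqrt{z}} e^{-|x|/\sqrt{z}}$. This kernel has $L_1(\real)$ norm $1/\cos(\frac{1}{2} \arg z) \le 2$. Differentiating it shows $\|R_z \partial_x^k\| \lesssim |z|^{-k/2}$ in operator norm. Comparing Fourier multipliers, we find $(z + A)^{-1} = z^{-1}(1 - R_z)$ and $(z+A)^{-1} A = R_z$. Hence
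\[
  z + A\varrho = (z + A) \left( 1 + R_z (\varrho - 1) \right),
\]
and the last factor is invertible by a Neumann series. It follows that
\[
  \|(z + A \varrho)^{-1} A \partial_x^k\| \le 2 \|R_z \partial_x^k\| \lesssim |z|^{-k/2}.
\]
We insert this bound into
\[
  e^{-tA\varrho} = \frac{1}{2\pi i} \int e^{tz} (z + A\varrho)^{-1} \, dz,
\]
where the contour consists of the arc $|z| = 1/t$, $|\arg z| \le 2\pi/3$ and the two rays $\arg z = \pm 2\pi/3$, $|z| \ge 1/t$. This gives the bound $t^{k/2-1}$ and proves the first claim. The second follows with $\varrho = 1$ from $\varphi = -A \partial_x^{2-k} \varphi^{(k)}$.
\end{proof}

\end{document}
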